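# A Sharp Logarithmic Threshold for Cross-Validation Model Averaging in Nested Generalized Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Zou (2020) proved that leave-one-out model averaging for the generalized functional linear model is asymptotically optimal when the number $M$ of candidates is fixed and the approximation error grows faster than $\sqrt n\,p^2$, where $p$ is the largest dimension. We show that, for nested candidates, it is enough that the oracle loss grows faster than $\min(M,\log n)$. We assume a smooth link with a convex expected quasi-likelihood loss, light-tailed errors, and scores that do not concentrate on a few observations. Both $M$ and $p$ may be within a polylogarithmic factor of $n$, and the true model may be a candidate. The result follows from an oracle inequality with leading constant $1+o(1)$. A lower bound in the logistic model shows that, in the worst case over nested families, the threshold cannot be lowered. The conditions hold for logistic regression on $o(n/\log^{20}n)$ sample principal components of Gaussian curves, with no assumption on the decay or spacing of the eigenvalues.

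**Keywords:** generalized functional linear model; cross-validation; model averaging; asymptotic optimality; oracle inequality

## 1. Introduction

Many data sets pair a scalar outcome, often binary, with an entire curve. The generalized functional linear model (GFLM) of James (2002) and Müller and Stadtmüller (2005) is a standard tool for such data. In practice each curve is replaced by its leading principal component scores, and their number has to be chosen. Model averaging combines several choices. Its usual justification is asymptotic optimality: the selected weights should attain the loss of the best weights, up to a factor tending to one (Li 1987; Hansen 2007; Hansen and Racine 2012).

Zhang and Zou (2020) established this property for the GFLM with leave-one-out weights. Let $\xi_n$ be the smallest squared error of an average of the pseudo-true models. Their proof treats a fixed number of candidates and requires $\xi_n/(\sqrt n\,p^2)\to\infty$ and $p^4/n\to0$, along with assumptions on the fitted and leave-one-out values. The estimation variance is only of order $p$. Their theorem therefore concerns candidates that all underfit so strongly that there is no trade-off between bias and variance.

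Related theory for nonlinear models also rests on a large approximation error. See Zhang et al. (2016) and Ando and Li (2017) for generalized linear models, Yu et al. (2025), who require at least $\xi_n/\sqrt n\to\infty$ for a general loss, and Wan et al. (2025) for high-dimensional candidates. Yu et al. (2026) give finite-sample bounds for a different procedure, which averages Lasso estimators by a penalized criterion.

More is known for linear estimators; see Peng (2026) for minimax aggregation rates. The closest work is Peng et al. (2025). For Mallows averaging of nested least squares fits with sub-Gaussian errors, they prove optimality once the oracle risk dominates a count of bias and variance scales multiplied by $(1+\log M)^2$. This threshold is at least of order $\log^3n$ when polynomially many consecutive models are used. Their argument uses the orthogonality of nested projections, which a nonlinear link destroys.

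This article makes three contributions, under the conditions of Section 3. First, we prove an oracle inequality for the estimator of Zhang and Zou (2020) over the whole weight simplex. It gives optimality as soon as the oracle loss dominates $\min(M,\log n)$, and it allows nearly $n$ nested candidates of dimension nearly $n$. The required properties of the fits are proved rather than assumed. Second, we show that this threshold is sharp for the cross-validation weights. Third, we verify the design condition for principal components estimated from the same Gaussian curves. Our regularity conditions are not uniformly weaker than the earlier ones, and Remark 2 lists the differences.

Section 2 describes the estimator. Section 3 states the conditions and theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. Model Averaging for Generalized Functional Linear Model

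### 2.1. The Model and the Candidates

We observe curves $X_i$ and responses

$$y_i=\mu_i+e_i,\qquad \mu_i=g(\eta_i),\qquad \eta_i=\alpha+\int\beta(t)X_i(t)\,dt,\qquad i=1,\dots,n.$$

The link $g$ and a working variance function $\sigma^2$ are given, and we put $v=g'/\sigma^2(g)$. We condition on the curves, so the scores $\varepsilon_{i,j}$ may be computed from all of them. Functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product.

The $m$th candidate uses an intercept and the first $p_m$ scores, where $p_1<\dots<p_M$. Let $V_m\subset\mathbb R^n$ be its column space, of dimension $d_m=p_m+1$, and let $P_m$ be the orthogonal projector onto $V_m$. The fitted predictor $\hat\eta_m\in V_m$ solves the quasi-score equation

$$P_m\big[\{y-g(u)\}\circ v(u)\big]=0. \tag{1}$$

We take the root in $\mathcal B=\{u\in V_M:\|u\|\le T\sqrt n\}$, where $T$ is a large constant, and set $\hat\eta_m=0$ unless there is exactly one such root. For a canonical link, (1) has at most one root, and Lemma A3 shows that the restriction to $\mathcal B$ is inactive with probability tending to one.

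### 2.2. Model Averaging Estimation

Delete the $i$th coordinate of the bracket in (1) and solve in the same way. Call the $i$th coordinate of the solution $\tilde\eta_{m,i}$. For $w$ in the simplex $H_n=\{w\in[0,1]^M:\sum_mw_m=1\}$, put $\hat\eta(w)=\sum_mw_m\hat\eta_m$ and $\tilde\eta(w)=\sum_mw_m\tilde\eta_m$. The criterion and the loss are

$$CV(w)=\|y-g(\tilde\eta(w))\|^2,\qquad L_n(w)=\|\mu-g(\hat\eta(w))\|^2.$$

Let $\hat w$ be any global minimizer of $CV$ on $H_n$, and let $L_n^*=\min_{w\in H_n}L_n(w)$.

## 3. Asymptotic Property for Model Averaging Estimator

### 3.1. Notations and Conditions

Put $\psi_i(t)=\{g(t)-\mu_i\}v(t)$. Below, $K\ge1$ is a constant and $\kappa$ is a positive nonincreasing function on $[0,\infty)$. Neither depends on $n$.

**Condition 1.** *$\|\eta\|^2\le Kn$. The functions $g',g'',g''',v,v',v''$ are continuous and bounded in absolute value by $K$. For all $i$ and $t$,*
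$$v(t)\ge\kappa(|t|),\qquad \kappa(|t|)\le\psi_i'(t)\le K,\qquad|\psi_i''(t)|\le K.$$

**Condition 2.** *The $e_i$ are independent, with $\mathbf Ee_i=0$, $\mathbf Ee_i^2\ge\kappa(|\eta_i|)$ and $\mathbf Ee_i^4\le K$. The sequence $b_n\ge1$ satisfies $\sum_i\mathbf E\,e_i^2\,1\{|e_i|>b_n\}\to0$.*

**Condition 3.** *There is $\pi_n\ge n^{-1/2}$ with $(b_n\log n)^{20}\pi_n\to0$ such that, for all $u\in V_M$ and $S\subset\{1,\dots,n\}$,*
$$\sum_{i\in S}u_i^2\le K\big(\pi_n+\sqrt{|S|/n}\,\big)\|u\|^2. \tag{2}$$

For a canonical link $v\equiv1$, and Condition 1 asks of $g$ only that $g'>0$ and that three derivatives be bounded. It covers the identity and logistic links. For other links, the bound on $\psi_i'$ is a pointwise form of Condition 6 of Zhang and Zou (2020). The individual $\eta_i$ need not be bounded.

In Condition 2 one can take $b_n=1$ for binary responses, and $b_n$ of order $\log n$ for uniformly sub-exponential errors. The variance function may be misspecified.

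Condition 3 says that no linear combination of the scores lives on a small part of the sample. It involves only the design. Section 4 verifies it with $\pi_n=\max(d_M/n,n^{-1/2})$.

The pseudo-true predictor $\eta_m^*\in V_m$ solves (1) with $\mu$ in place of $y$. By Lemma A2 it exists, is unique, and satisfies $\|\eta_m^*\|\le T_0\sqrt n$ for a constant $T_0=T_0(K,\kappa)$. We take $T\ge T_0+1$ and define

$$\zeta_n=\min_{m}\big\{d_m+\|\mu-g(\eta_m^*)\|^2\big\},\qquad J_n=\min(M,\log n),\qquad \rho_n=b_n\pi_n^{1/4}\log n.$$

Condition 3 gives $\rho_n\to0$. Unlike $\xi_n=\inf_w\|\mu-g(\sum_mw_m\eta_m^*)\|^2$, the quantity $\zeta_n$ includes the variance. Clearly $\zeta_n\ge\max(\xi_n,d_1)$.

### 3.2. Main Results

**Theorem 1.** *Let the candidates be nested and assume Conditions 1–3. For every $\delta>0$ there are constants $c,C>0$, depending only on $K,\kappa,T,\delta$, such that for all large $n$, with probability at least $1-\delta$,*

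$$L_n(\hat w)\le L_n^*+C\big(\sqrt{J_nL_n^*}+J_n+\rho_nL_n^*\big), \tag{3}$$

$$c\,\zeta_n-CJ_n\le L_n^*\le C\zeta_n. \tag{4}$$

*In particular, if $\zeta_n/J_n\to\infty$, then*

$$\frac{L_n(\hat w)}{\inf_{w\in H_n}L_n(w)}=1+O_p\big(\sqrt{J_n/\zeta_n}+\rho_n\big)\xrightarrow{p}1. \tag{5}$$

**Proof.** See Appendix B. □

**Theorem 2.** *Consider binary responses with the logistic link and $\alpha=0$, $\beta=0$, so that $\zeta_n=d_1$. Let the design satisfy Condition 3 with $b_n=1$. Suppose that, for a constant $K_1$, we have $d_1\le K_1J_n$ and there are candidates $1=m_0<m_1<\dots<m_k$ with $d_{m_l}\ge2d_{m_{l-1}}$ and $k\ge J_n/K_1$. Then, for some $c>0$,*

$$\liminf_{n\to\infty}\mathbf P\{L_n(\hat w)>(1+c)L_n^*\}>0.$$

**Proof.** See Appendix C. □

**Remark 1.** Fix any $a\ge1$ and any sequence $2\le M\le\sqrt n$. Start from $d_1=\lceil aJ_n\rceil$, double the dimension $\min(M-1,\lfloor\frac12\log n\rfloor)$ times, and then add one score at a time. With a design from Proposition 1 below, Theorem 2 applies and $\zeta_n\ge aJ_n$. So no constant multiple of $J_n$ suffices for (5), and the term $J_n$ in (3) cannot be replaced by $o(J_n)$. For fixed $M$, the condition for (5) is simply $\zeta_n\to\infty$. That overfitted candidates keep random weights for fixed $M$ is known in linear models (Zhang and Liu 2019).

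**Remark 2.** Theorem 1 replaces $\xi_n\gg\sqrt n\,p_M^2$ by $\zeta_n\gg\min(M,\log n)$, and it removes the restrictions that $M$ be fixed and $p_M^4/n\to0$. It needs no assumption on the existence of roots or on the leave-one-out fits. On the other hand, Zhang and Zou (2020) allow non-nested candidates, assume only two error moments and less smoothness, and do not need (2). Probit and log links are outside Condition 1, as they are outside the boundedness assumptions of that paper. Compared with Peng et al. (2025), we allow a nonlinear link and avoid the factor $(1+\log M)^2$. They bound the expected loss of a different criterion and allow dimensions of order $n$, whereas our bounds hold in probability.

## 4. Examples

### 4.1. Designs Satisfying Condition 3

**Proposition 1.** *Let $d_M=o(n)$. In each of the following cases, (2) holds with probability tending to one, with $\pi_n=\max(d_M/n,n^{-1/2})$ and a constant $K$.*

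*(i) The rows $(1,\varepsilon_{i,1},\dots,\varepsilon_{i,p_M})$ are i.i.d. and, after an invertible linear map, isotropic with bounded sub-Gaussian norm.*

*(ii) The curves are i.i.d. Gaussian elements of $L^2$ with a covariance operator of infinite rank, and the scores are their sample principal component scores.*

**Proof.** See Appendix C. □

### 4.2. Functional Logistic Regression

**Corollary 1.** *Take the setting of Proposition 1(ii), with binary responses, the logistic link, and fixed $\alpha$ and $\beta\in L^2$. For any nested candidates with $p_M=o(n/\log^{20}n)$, (3) and (4) hold. If also $\zeta_n/J_n\to\infty$ in probability, then $L_n(\hat w)/L_n^*\to1$ in probability. This is so for every $\beta$ if $p_1/\log n\to\infty$.*

**Proof.** By the law of large numbers, $\|\eta\|^2\le Kn$ with probability tending to one for a large enough $K$. The rest of Conditions 1 and 2 holds with $b_n=1$ and $\kappa=g'$ on $[0,\infty)$. Apply Proposition 1, and then Theorem 1 conditionally on the curves. □

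As an illustration, let $d_m=m$ and suppose that $\|\mu-g(\eta_m^*)\|^2\asymp nm^{-2s}$ for some $s>0$. The best dimension is of order $n^{1/(2s+1)}$. The condition of Zhang and Zou (2020) forces $p_M=o(n^{1/(4s+4)})$ and so excludes it. Here $\zeta_n\ge cn^{1/(2s+1)}$, and (5) holds for every $M$ allowed by Condition 3, without knowledge of $s$.

## 5. Concluding Remarks

Under Conditions 1–3, leave-one-out averaging of nested generalized functional linear models is asymptotically optimal once the oracle loss dominates $\min(M,\log n)$. In the worst case over nested families, this is the exact threshold for these weights. We have not optimized the exponent 20 in Condition 3. Dimensions proportional to $n$, heavy-tailed errors and links with unbounded derivatives remain to be studied.

## Appendix A. Lemmas and Proofs

We drop the subscript $n$ and take $n$ large. Write $V=V_M$, $d=d_M$, $h_{i,m}=(P_m)_{ii}$, and let $\mathbf 1_i$ be the $i$th unit vector. Put

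$$\Lambda=b\log n,\qquad\rho=\Lambda\pi^{1/4},\qquad\iota=\Lambda^2\rho^{1/2}=(\Lambda^{20}\pi)^{1/8}\to0.$$

The constants $c,C$ may change from line to line.

We may assume $|e_i|\le b$. To see this, let $x_i=e_i1\{|e_i|\le b\}$ and $a_i=\mathbf Ex_i$. With independent probability $|a_i|/(b+|a_i|)$, replace $x_i$ by $-b\,\mathrm{sgn}(a_i)$. The new errors are independent and centered, and by Condition 2 they all equal the old ones with probability tending to one. Their fourth moments are at most $2K$, because $|a_i|\le K/b^3$. Their variances are at least $\kappa(|\eta_i|)-o(1)$ uniformly in $i$, which is enough for Lemma A5.

The first lemma controls sums of leave-one-out terms. Its dyadic decomposition comes from Bousquet et al. (2020), who build on Feldman and Vondrák (2019); see Nguyen-Cung and Nguyen (2026a, 2026b) for recent sharpenings. We need a version in which the influences are random and only their sum of squares is controlled. We also use the method of mixtures of de la Peña et al. (2004).

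**Lemma A1.** *Let $f_i$ be functions of $e$ such that $|f_i|\le n^2$ and $f_i$ does not depend on $e_i$. Let $c_{ij}$ be the essential oscillation of $f_i$ in $e_j$, with the other coordinates fixed, and let $\Omega=\sum_{i,j}c_{ij}^2$. If $\omega\ge1/n$ and $\mathbf P(\Omega>\omega)\le n^{-20}$, then*

$$\mathbf P\Big\{\Big|\sum_ie_i(f_i-\mathbf Ef_i)\Big|>Cb\sqrt\omega\log^2n\Big\}\le n^{-2}.$$

**Proof.** Since $\Omega\le4n^6$, we may assume $\omega\le4n^6$. Let $\tau_1,\dots,\tau_n$ be independent uniform variables on $[0,1]$, independent of $e$, and put $S_t=\{j:\tau_j\le t\}$. Let $\mathbf E_S$ integrate out $(e_j)_{j\in S}$, and put $\mathcal T_t=\mathbf E_\tau\mathbf E_{S_t}$. This operator preserves order and expectations, and $\mathcal T_1=\mathbf E$. Choose $t_0=2^{-k_0}\in(1/(2n),1/n]$.

Fix $t=2^{-k}$ with $1\le k\le k_0$, and put $D_i=(\mathbf E_{S_t}-\mathbf E_{S_{2t}})f_i$. It depends neither on $\tau_i$ nor on $(e_j)_{j\in S_t}$. Therefore

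$$U_t:=\sum_ie_i(\mathcal T_t-\mathcal T_{2t})f_i=t^{-1}\mathbf E_\tau\sum_{i\in S_t}e_iD_i.$$

Apply Hoeffding's lemma given $\tau$ and $(e_j)_{j\notin S_t}$, and then Jensen's inequality in $\tau$. For all real $\lambda$,

$$\mathbf E\exp(\lambda tU_t-\lambda^2b^2Y/2)\le1,\qquad Y=\mathbf E_\tau\sum_{i\in S_t}D_i^2=t\sum_i\mathbf E_\tau D_i^2. \tag{A1}$$

To bound $Y$, fix $\tau$ and reveal the $e_j$ in decreasing order of $\tau_j$. Then $D_i$ is a sum of martingale differences indexed by $j\in S_{2t}\setminus S_t$. The $j$th has conditional range at most $\mathbf E_{S_{\tau_j}}c_{ij}$, which is predictable. Hence $\mathbf E\exp(\lambda D_i-\lambda^2W_i/2)\le1$, where

$$W_i=\sum_{j\in S_{2t}\setminus S_t}\mathbf E_{S_{\tau_j}}c_{ij}^2\le4n^5.$$

Integrating against $\lambda\sim N(0,1/w_0)$ with $w_0=t\omega/n$ shows that

$$\Theta_i=(1+W_i/w_0)^{-1/2}\exp\big[D_i^2/\{2(w_0+W_i)\}\big]$$

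has mean at most one. Since $\log\Theta_i\le20\log n+n^{-20}\Theta_i$,

$$D_i^2\le C(w_0+W_i)\log n+16n^{-15}\Theta_i.$$

As $c_{ij}$ does not depend on $e_j$, conditioning on $\tau_j=s$ gives $\mathbf E_\tau\sum_iW_i=\int_t^{2t}\mathcal T_s\Omega\,ds$. Also $\Omega\le\omega+4n^61\{\Omega>\omega\}$. Thus $Y\le Ct^2\omega\log n+Y'$, where $Y'\ge0$ and $\mathbf EY'\le Cn^{-14}\log n$. Because $t^2\omega\ge n^{-3}/4$, Markov's inequality gives $Y\le Ct^2\omega\log n$ outside an event of probability $n^{-10}$. By (A1), $|U_t|\le Cb\sqrt\omega\log n$ outside an event of probability $3n^{-4}$.

The same telescoping gives $|f_i-\mathcal T_{t_0}f_i|\le\int_0^{t_0}\mathcal T_s\sum_jc_{ij}\,ds$ almost surely. Moreover, $\sum_{i,j}c_{ij}\le n\sqrt\omega+2n^41\{\Omega>\omega\}$. Hence $|\sum_ie_i(f_i-\mathcal T_{t_0}f_i)|\le2b\sqrt\omega$ outside an event of probability $n^{-10}$. Adding the $k_0\le2\log n$ terms $U_t$ finishes the proof. □

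Write $\eta^*=\eta_M^*$ and $B_\infty=\|\mu-g(\eta^*)\|$.

**Lemma A2.** *The following hold for $u\in V$ and $x\in\mathbb R^n$.*

*(a) $h_{i,m}\le C\pi$, $d\le C\pi n$ and $\|u\|_\infty\le C\sqrt\pi\|u\|$.*

*(b) $\sum_i\min(1,|x_i|)u_i^2\le C\{\pi+(\|x\|^2/n)^{1/4}\}\|u\|^2$.*

*(c) For each $a$ there is $t$ such that $\sum_{i:|x_i|\le t}u_i^2\ge\|u\|^2/2$ whenever $\|x\|\le a\sqrt n$.*

*(d) $\eta_m^*$ exists, is unique, and satisfies $\|\eta_m^*\|\le T_0\sqrt n$.*

*(e) $\|g(u)-\mu\|\asymp\|u-\eta^*\|+B_\infty$ for $u\in\mathcal B$, and $\|\eta_m^*-\eta^*\|\asymp\|P_m\eta^*-\eta^*\|$.*

**Proof.** For (a), use (2) with $S=\{i\}$, and $\sum_ih_{i,m}=d_m$. For (b) and (c), use (2) with $S=\{i:|x_i|>t\}$, which has at most $\|x\|^2/t^2$ elements. In (b) take $t=(\|x\|^2/n)^{1/4}$.

For (d), note that $\eta_m^*$ is the minimizer on $V_m$ of the strictly convex function $\Psi(u)=\sum_i\int_{\eta_i}^{u_i}\psi_i$. Each summand is nonnegative, and $\Psi(0)\le K^2n/2$. Apply (c) with $x_i=|\eta_i|+\sqrt n|u_i|/\|u\|$. On the resulting index set, $|\eta_i|\le t$ and $\sum_i|u_i|\ge\sqrt n\|u\|/(2t)$. On that set the $i$th summand is at least $\kappa(t+1)(|u_i|-t-1)$. Thus $\Psi(u)\ge c\sqrt n\|u\|-Cn$, which proves (d).

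By (c) and Condition 1,

$$c\|u\|^2\le\sum_i\psi_i'(x_i)u_i^2\le K\|u\|^2\qquad(x\in\mathcal B,\ u\in V). \tag{A2}$$

Since $P_M\psi(\eta^*)=0$, for $u\in\mathcal B$ we get

$$c\|u-\eta^*\|^2\le\langle\psi(u),u-\eta^*\rangle\le K\|g(u)-\mu\|\,\|u-\eta^*\|.$$

As $g$ is Lipschitz, the first claim of (e) follows. The second follows from (A2) and $\Psi(\eta_m^*)\le\Psi(P_m\eta^*)$. □

Let $A=\mathrm{diag}\,\psi'(\eta^*)$. By (A2), $\|u\|_A=(u^TAu)^{1/2}$ is equivalent to $\|u\|$ on $V$. Choose an $A$-orthonormal basis $\phi_1,\dots,\phi_d$ of $V$ whose first $d_m$ elements span $V_m$ for each $m$. Write $\eta^*=\sum_j\theta_j\phi_j$ and define

$$s=e\circ v(\eta^*),\qquad z_j=\langle\phi_j,s\rangle,\qquad G_m=\sum_{j\le d_m}\phi_j\phi_j^T,$$

$$B_m^2=\sum_{j>d_m}\theta_j^2,\qquad r_m^2=d_m+B_m^2,\qquad q_m=\rho+(B_m^2/n)^{1/4}.$$

Then $B_m^2\le Cn$ and $\|P_ms\|^2\asymp\sum_{j\le d_m}z_j^2$. Lemma A2(e) gives

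$$\zeta_n\asymp\min_mr_m^2+B_\infty^2. \tag{A3}$$

The linearized fit, its leave-one-out version and the linearization error are

$$\check\eta_m=\sum_{j\le d_m}(\theta_j+z_j)\phi_j,\qquad\bar\eta_{m,i}=\check\eta_{m,i}-(G_m)_{ii}s_i,\qquad\Delta_m=\hat\eta_m-\check\eta_m\in V_m.$$

Put $F_i(t)=\psi_i(t)-e_iv(t)$, so that (1) reads $P_mF(u)=0$. Note that $|F_i'|,|F_i''|\le Cb$. A *modified system* is obtained by setting one $F_i$ to zero and possibly changing one other error within $[-b,b]$.

**Lemma A3.** *There is an event $\mathcal G$ with $\mathbf P(\mathcal G^c)\le n^{-20}$ on which*

$$\Big|\sum_ie_i\chi(x_i)u_i^2\Big|\le C\rho\|u\|^2\qquad(x\in\mathcal B,\ u\in V,\ \chi\in\{v',g''\}). \tag{A4}$$

*On $\mathcal G$, for every $m$, the full system and all modified systems have exactly one root in $V_m\cap\mathcal B$, and*

$$\|\Delta_m\|\le Cq_m(B_m+\|P_ms\|), \tag{A5}$$

$$\|\tilde\eta_m-\hat\eta_m\|+\|\bar\eta_m-\check\eta_m\|\le Cb\sqrt\pi\,(r_m+B_\infty). \tag{A6}$$

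**Proof.** Let $\|u\|=1$ and $k=n\sqrt\pi$. At most $k$ coordinates have $u_i^2>1/k$. By (2), replacing $u_i^2$ with $\min(u_i^2,1/k)$ changes the sum in (A4) by at most $Cb\pi^{1/4}$. The truncated coefficients have squared norm at most $1/k$. Apply Hoeffding's inequality on a $1/n$-net of pairs $(x,u)$, of size $\exp(Cd\log n)$. This bounds the truncated sum by $Cb\sqrt{d\log n/k}\le C\rho$, with failure probability at most $n^{-21}$. The sum is $Cb$-Lipschitz in $(x,u)$, so (A4) follows. We also include in $\mathcal G$ the Hoeffding bound $\max_j|z_j|\le C\Lambda$.

On $\mathcal G$, (A2) and (A4) give

$$c\|u\|^2\le\sum_iF_i'(x_i)u_i^2\le C\|u\|^2\qquad(x\in\mathcal B,\ u\in V). \tag{A7}$$

By Lemma A2(b) and (A4), for $x\in\mathcal B$,

$$\|P_M\{\mathrm{diag}\,F'(x)-A\}P_M\|\le C\{\rho+(\|x-\eta^*\|^2/n)^{1/4}\}. \tag{A8}$$

A modification changes these quadratic forms by at most $Cb\pi\|u\|^2$. Hence (A7) and (A8) also hold for modified systems.

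Next, (A4) gives

$$\|P_mF(\eta_m^*)\|\le\|P_Ms\|+C\rho\|\eta_m^*-\eta^*\|=o(\sqrt n).$$

A modification changes this vector by at most $C\sqrt{\pi n}$. So each system is the gradient of a strongly convex function on $V_m\cap\mathcal B$, and this gradient is $o(\sqrt n)$ at a point whose distance from the boundary is at least $\sqrt n$. It therefore has exactly one root.

Since $P_mF(\eta^*)=-P_ms$, (A7) gives $\|\hat\eta_m-P_m\eta^*\|\le C\|P_mF(P_m\eta^*)\|\le C(\|P_ms\|+B_m)$. Thus

$$\|\hat\eta_m-\eta^*\|\le C(B_m+\|P_ms\|)\le C(B_m+\Lambda\sqrt{d_m}),$$

and $(\|\hat\eta_m-\eta^*\|^2/n)^{1/4}\le Cq_m$. Let $\bar A$ be the average of $\mathrm{diag}\,F'$ over the segment from $\eta^*$ to $\hat\eta_m$. Then

$$P_m\bar A(\hat\eta_m-\eta^*)=P_ms=P_mA(\check\eta_m-\eta^*).$$

Hence $P_mA\Delta_m=P_m(A-\bar A)(\hat\eta_m-\eta^*)$, and (A5) follows from (A8).

Let $u^{(i)}$ be the root with observation $i$ deleted. By (A7),

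$$\|u^{(i)}-\hat\eta_m\|\le C\sqrt{h_{i,m}}\,|F_i(\hat\eta_{m,i})|\le C\sqrt{\pi n}. \tag{A9}$$

The first inequality gives $|\tilde\eta_{m,i}-\hat\eta_{m,i}|\le Ch_{i,m}\{b+|g(\hat\eta_{m,i})-\mu_i|\}$. Also $|(G_m)_{ii}s_i|\le Cbh_{i,m}$. Now (A6) follows from $\sum_ih_{i,m}^2\le C\pi d_m$ and $\|g(\hat\eta_m)-\mu\|\le C(B_\infty+B_m+\Lambda\sqrt{d_m})$. □

Define $f_{m,i}=g'(\eta_i^*)(\tilde\eta_{m,i}-\bar\eta_{m,i})$. It does not depend on $e_i$, and $|f_{m,i}|\le n^2$ always.

**Lemma A4.** *On $\mathcal G$, the oscillations of $f_{m,1},\dots,f_{m,n}$ satisfy $\sum_{i,j}c_{ij}^2\le Cb^2\rho\,r_m^2$.*

**Proof.** Fix $m$ and $i$. Let $F$ now be the system with observation $i$ deleted, and put $u=u^{(i)}$. For each $j\ne i$ choose any $e_j'\in[-b,b]$, and let $u^j$ be the root after $e_j$ alone is changed to $e_j'$. Set $e_i'=e_i$ and $u^i=u$. Then

$$P_m\{F(u^j)-F(u)\}=t_jP_m\mathbf 1_j,\qquad t_j=(e_j'-e_j)v(u_j^j).$$

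Let $D$ be the matrix with columns $u^j-u$. By (A7), its columns have norm at most $Cb\sqrt\pi$.

Let $G$ be the inverse on $V_m$ of $P_m\,\mathrm{diag}\,F'(u)P_m$, extended by zero. The matrix $G_m$ is the corresponding inverse for $A$. By (A7)–(A9), $\|G\|\le C$ and $\|G-G_m\|\le Cq_m$. Taylor's formula gives

$$D=G\{\mathrm{diag}(t)-\Xi\},\qquad|\Xi_{kj}|\le CbD_{kj}^2.$$

Since $G=P_mG$, the rows of $D$ have norm at most $C\sqrt\pi(b+\|\Xi\|)$. The operator norm is at most the geometric mean of the largest absolute row sum and column sum (Schur's test). Therefore

$$\|\Xi\|\le Cb\cdot b\sqrt\pi\cdot\sqrt\pi\,(b+\|\Xi\|).$$

As $b^2\pi\to0$, this yields $\|\Xi\|\le Cb^3\pi\le Cb\rho$.

Put $t_j^0=(e_j'-e_j)v(\eta_j^*)$. The changes in $\tilde\eta_{m,i}-\bar\eta_{m,i}$, as $j$ varies, form the $i$th row of

$$(G-G_m)\,\mathrm{diag}(t)-G\Xi+G_m\,\mathrm{diag}(t-t^0).$$

The first two terms contribute a norm of at most $Cbq_m\sqrt{h_{i,m}}$. For the third,

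$$|t_j-t_j^0|\le Cb\{\min(1,|u_j-\eta_j^*|)+b\pi\}.$$

The $i$th row of $G_m$ lies in $V$ and has squared norm at most $Ch_{i,m}$. By Lemma A2(b), the third term contributes a squared norm of at most $Cb^2q_mh_{i,m}$.

The $e_j'$ were arbitrary and $q_m\le C$, so $\sum_jc_{ij}^2\le Cb^2q_mh_{i,m}$. Sum over $i$ and use $q_md_m\le\{\rho+(d_m/n)^{1/4}\}r_m^2\le C\rho r_m^2$. □

We now use the nesting. As in Hansen (2014) and Peng et al. (2025), introduce the cumulative weights $\gamma_j=\sum_{m:d_m\ge j}w_m$. Put

$$R(w)=\sum_{j\le d}\{\gamma_j^2+(1-\gamma_j)^2\theta_j^2\}=\sum_{m,m'}w_mw_{m'}\{\min(d_m,d_{m'})+\min(B_m^2,B_{m'}^2)\},$$

and $N(w)^2=R(w)+B_\infty^2$.

Partition the candidates into the nonempty *bias blocks* $\{m:B_m^2>d_m,\ 2^k\le B_m^2<2^{k+1}\}$ and *variance blocks* $\{m:B_m^2\le d_m,\ 2^k\le d_m<2^{k+1}\}$. These are intervals, the bias blocks come first, and there are at most $CJ$ blocks. Within a block, $2^k\le r_m^2<2^{k+2}$, and the kernel in the double sum is at least $2^k$. Put $a_I=\sum_{m\in I}w_mr_m$ and $q_I=\max_{m\in I}q_m$ for a block $I$. Keeping only the within-block terms of the double sum gives the first inequality below:

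$$\sum_Ia_I^2\le4R(w),\qquad\sum_mw_mr_m\le C\sqrt{JR(w)},\qquad\sum_Iq_I\le C. \tag{A10}$$

The second follows by the Cauchy–Schwarz inequality. The third follows from $\rho J\to0$ and a geometric sum over $2^k\le Cn$.

Let $\tilde e=e\circ g'(\eta^*)$, and define

$$Y_m=\max_{k\ge d_m}\Big|\sum_{j>k}\theta_jz_j\Big|,\qquad Z_m=\langle\tilde e,\bar\eta_m-\eta^*\rangle=-\sum_{j>d_m}\theta_j\langle\phi_j,\tilde e\rangle+\sum_{i\ne k}(G_m)_{ik}\tilde e_is_k.$$

**Lemma A5.** *With probability at least $1-\delta$,*

$$ck-C\le\sum_{j\le k}z_j^2\le Ck\quad(1\le k\le d),\qquad\sum_I\max_{m\in I}\frac{Y_m^2+Z_m^2}{r_m^2}\le CJ. \tag{A11}$$

*On this event, $\sum_mw_m(Y_m+|Z_m|)\le C\sqrt{JR(w)}$ for all $w\in H_n$.*

**Proof.** Lemma A2(c), with $x=|\eta|+|\eta^*|$, gives $c\le\mathbf Ez_j^2\le C$. For an index set $S$, the matrix $\sum_{j\in S}\phi_j\phi_j^T$ has squared Frobenius norm at most $C|S|$. Thus $\mathrm{Var}(\sum_{j\le k}z_j^2)\le Ck$. Chebyshev's inequality at $k=\min(2^l,d)$, with monotonicity in $k$, proves the first claim.

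We use Theorem 1 of Móricz (1976) in the following form. If $a_j\ge0$ and $\mathbf E|\sum_{j\in S}x_j|^4\le(\sum_{j\in S}a_j)^2$ for every interval $S$, then $\mathbf E\max_k|\sum_{j\le k}x_j|^4\le C(\sum_ja_j)^2$.

Burkholder's inequality gives $\mathbf E\langle x,e\rangle^4\le C\|x\|^4$. Applied twice, it gives $\mathbf E(\sum_{i\ne k}a_{ik}e_ie_k)^4\le C(\sum a_{ik}^2)^2$. So Móricz's theorem applies to $\theta_jz_j$ and $\theta_j\langle\phi_j,\tilde e\rangle$ with $a_j=C\theta_j^2$. It applies to $\sum_{i\ne k}(\phi_j)_i(\phi_j)_k\tilde e_is_k$ with $a_j=C$. Hence each block maximum in (A11) has bounded expectation, and Markov's inequality proves the second claim. The last assertion follows from (A10) and the Cauchy–Schwarz inequality. □

The next lemma shows that the nonlinear errors of the small models cannot cancel the bias of the average.

**Lemma A6.** *On the intersection of $\mathcal G$ and (A11), for all $w\in H_n$,*

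$$L(w)\le CN(w)^2,\qquad N(w)^2\le C\{L(w)+J\}.$$

**Proof.** Put $u=\hat\eta(w)-\eta^*$ and

$$\check u=\sum_mw_m\check\eta_m-\eta^*=\sum_j\{\gamma_jz_j-(1-\gamma_j)\theta_j\}\phi_j.$$

By Lemma A2(e), it suffices to prove $\|u\|^2\le CR(w)$ and $R(w)\le C(\|u\|^2+J)$.

As $\gamma_j$ is nonincreasing and $\gamma_1=1$, summation by parts and (A11) give

$$c\sum_j\gamma_j^2-C\le\sum_j\gamma_j^2z_j^2\le C\sum_j\gamma_j^2.$$

Also

$$\Big|\sum_j\gamma_j(1-\gamma_j)\theta_jz_j\Big|=\Big|\sum_{m<m'}w_mw_{m'}\sum_{d_m<j\le d_{m'}}\theta_jz_j\Big|\le2\sum_mw_mY_m\le C\sqrt{JR(w)}.$$

Consequently

$$cR(w)-CJ\le\|\check u\|_A^2\le CR(w). \tag{A12}$$

By (A5) and (A11), $\|\Delta_m\|_A\le Cq_mr_m$. So $\|u-\check u\|_A\le C\sum_Iq_Ia_I\le C\sqrt{R(w)}$, which proves the upper bound.

For the lower bound, list the bias blocks in order as $I_1,\dots,I_\ell$. Let $m_k$ be the last element of $I_k$, let $m_0=0$, and put $\Sigma_k=\sum_{m>m_k}w_m\|\Delta_m\|_A$. For $k\ge1$, the vector

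$$x=B_{m_k}^{-1}\sum_{j>d_{m_k}}\theta_j\phi_j$$

has unit $A$-norm and is $A$-orthogonal to $\Delta_m$ for every $m\le m_k$. Take its $A$-inner product with $u=\check u+\sum_mw_m\Delta_m$. Since $1-\gamma_j\ge\sum_{m\le m_k}w_m$ for $j>d_{m_k}$, we obtain

$$B_{m_k}\sum_{m\le m_k}w_m\le\|u\|_A+2Y_{m_k}/B_{m_k}+\Sigma_k.$$

The left side is at least $ca_{I_k}$, and $Y_{m_k}/B_{m_k}\le C\sqrt J$ by (A11). Put $\Theta=\|u\|_A+\sqrt J$. Then $a_{I_k}\le C(\Theta+\Sigma_k)$, and hence

$$\Theta+\Sigma_{k-1}\le\Theta+\Sigma_k+Cq_{I_k}a_{I_k}\le(1+Cq_{I_k})(\Theta+\Sigma_k).$$

By (A10) the product of these factors is bounded, so $\Theta+\Sigma_0\le C(\Theta+\Sigma_\ell)$. In the variance blocks $q_m\le C\rho$, so $\Sigma_\ell\le C\rho\sqrt{JR(w)}$. Thus

$$\|\check u\|_A\le\|u\|_A+\Sigma_0\le C(\|u\|+\sqrt J)+C\rho\sqrt{JR(w)}.$$

Combine this with (A12) and $\rho\sqrt J\to0$. □

## Appendix B. Proof of Theorem 1

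We work on the event of Lemma A6, intersected with two further events specified below. Put $\tilde L(w)=\|\mu-g(\tilde\eta(w))\|^2$ and $c_n=\|e\|^2-2\langle e,g(\eta^*)-\mu\rangle$. Then

$$CV(w)=c_n+\tilde L(w)-2\langle e,g(\tilde\eta(w))-g(\eta^*)\rangle.$$

With $\varphi_i(t)=g(\eta_i^*+t)-g(\eta_i^*)-g'(\eta_i^*)t$, the inner product equals

$$\sum_mw_mZ_m+\sum_mw_m\langle e,f_m\rangle+\sum_ie_i\varphi_i(\tilde\eta_i(w)-\eta_i^*).$$

### Appendix B.1. The Leave-One-Out Loss and the Curvature of the Link

By (A6) and (A10),

$$b\,\|\tilde\eta(w)-\hat\eta(w)\|\le Cb^2\sqrt{\pi J}\,N(w)\le C\rho N(w). \tag{A13}$$

With Lemma A6, this gives $|\tilde L(w)-L(w)|\le C\rho N(w)^2$.

Let $u=\hat\eta(w)-\eta^*$, so that $\|u\|\le CN(w)$. By (A4),

$$\Big|\sum_ie_i\varphi_i(u_i)\Big|=\Big|\int_0^1(1-t)\sum_ie_ig''(\eta_i^*+tu_i)u_i^2\,dt\Big|\le C\rho N(w)^2.$$

Since $|\varphi_i'(t)|\le K|t|$, (A13) shows that replacing $u$ by $\tilde\eta(w)-\eta^*$ changes this sum by at most $C\rho N(w)^2$.

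### Appendix B.2. The Nonlinear Part of the Fits

Apply Lemma A1 with $\omega=Cb^2\rho r_m^2$, as permitted by Lemmas A3 and A4. With probability at least $1-1/n$,

$$|\langle e,f_m-\mathbf Ef_m\rangle|\le C\iota r_m\qquad\text{for all }m.$$

Next, (A5), (A6) and $\mathbf P(\mathcal G^c)\le n^{-20}$ give

$$\mathbf Ef_m=g'(\eta^*)\circ\mathbf E(\Delta_m1_{\mathcal G})+x_m,\qquad\|x_m\|\le Cb\sqrt\pi(r_m+B_\infty).$$

The vector $\mathbf E(\Delta_m1_{\mathcal G})$ lies in $V$ and has norm at most $Cq_mr_m$. By Lemma A2(a),

$$\|\mathbf Ef_m\|\le Cq_mr_m+Cb\sqrt\pi(r_m+B_\infty),\qquad\|\mathbf Ef_m\|_\infty\le Cb\sqrt\pi(r_m+B_\infty).$$

Use Bernstein's inequality, a union bound and $\log(2M)\le CJ$. With probability at least $1-\delta$, for all $m$,

$$|\langle e,\mathbf Ef_m\rangle|\le C\sqrt J\,\|\mathbf Ef_m\|+C\Lambda\|\mathbf Ef_m\|_\infty\le C\sqrt J\,(B_m^2/n)^{1/4}r_m+C\iota(r_m+B_\infty).$$

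### Appendix B.3. Conclusion

Collecting these bounds and using (A10), we have for all $w\in H_n$

$$\Big|CV(w)-c_n-L(w)+2\sum_mw_mZ_m\Big|\le C\Big\{\rho N(w)^2+\iota\sqrt J\,N(w)+\sqrt J\sum_mw_m(B_m^2/n)^{1/4}r_m\Big\}. \tag{A14}$$

The last sum is at most $\sum_Iq_Ia_I\le C\sqrt{R(w)}$. Lemmas A5 and A6 now give

$$|CV(w)-c_n-L(w)|\le C\{\sqrt{JL(w)}+J+\rho L(w)\}.$$

Apply this at $\hat w$ and at a minimizer of $L$. Since $L^*\le L(\hat w)$,

$$L(\hat w)\le L^*+C\{\sqrt{JL(\hat w)}+J+\rho L(\hat w)\}.$$

As $\rho\to0$, this implies $L(\hat w)\le2L^*+CJ$. Substituting back proves (3).

For (4), let $m$ be a median of the distribution $w$. Then $R(w)\ge r_m^2/4$, while $R=r_m^2$ at the $m$th vertex of $H_n$. So (4) follows from (A3) and Lemma A6. The total failure probability is at most $2\delta+o(1)$, and we rescale $\delta$. Finally, (3) and (4) imply (5). □

## Appendix C. Proofs of Theorem 2 and Proposition 1

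### Appendix C.1. Proof of Theorem 2

Here $\eta^*=0$, $B_m=B_\infty=0$ and $A=I/4$. The coordinates of $2e$ are independent random signs, and the $z_j$ are the coefficients of $2e$ along the orthonormal vectors $\phi_j/2$. Hence $4Z_m=\sum_{j\le d_m}(z_j^2-1)$. Put

$$U(w)=\sum_{j>d_1}\gamma_j^2z_j^2,\qquad S_m=\sum_{d_1<j\le d_m}(z_j^2-1),\qquad Q(w)=U(w)-2\sum_mw_mS_m.$$

Consider weights with $R(w)\le C_0J$, for any fixed $C_0$. By (A5) and (A10), $\|\hat\eta(w)-\sum_mw_m\check\eta_m\|=o_p(\sqrt J)$. By Lemma A2(b), $\|g(u)-1/2-u/4\|=o(\|u\|)$ for $u\in V$ with $\|u\|^2=o(n)$. Together with (A14), this gives, uniformly over these weights,

$$4L(w)=\sum_{j\le d_1}z_j^2+U(w)+o_p(J),\qquad4CV(w)=c_n'+Q(w)+o_p(J), \tag{A15}$$

where $c_n'$ does not depend on $w$. Theorem 1 and Lemma A6 give $L^*=O_p(J)$ and $R(\hat w)=O_p(J)$. Comparing $\hat w$ with the first vertex of $H_n$ yields

$$4\{L(\hat w)-L^*\}\ge U(\hat w)-o_p(J). \tag{A16}$$

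We now exhibit weights at which $Q$ is negative. For a constant $0<t\le1/3$, set

$$w^\circ_{m_l}=t\,d_{m_l}^{-1/2}\,1\{S_{m_l}>0\},\qquad1\le l\le k,$$

and put the remaining weight on the first model. The dimensions $d_{m_l}$ grow geometrically, so $w^\circ\in H_n$ and $k\le2J$. The numbers $\bar\gamma_j=\sum_{l\ge1:d_{m_l}\ge j}d_{m_l}^{-1/2}$ satisfy $\sum_j\bar\gamma_j^2\le Ck$. Therefore $R(w^\circ)\le CJ$, and Minkowski's inequality gives $\{\mathbf EU(w^\circ)^2\}^{1/2}\le Ct^2k$.

Each $S_m$ is a quadratic form in random signs, with the off-diagonal entries of $P_m-P_1$ as coefficients. For $m=m_l$ with $l\ge1$, Lemma A2(a) gives $\mathbf ES_m^2\ge d_m/2$. Also $\mathbf ES_m=0$ and $\mathbf ES_m^4\le Cd_m^2$. By Hölder's inequality, $\mathbf ES_m^+\ge c\sqrt{d_m}$. Thus, for small fixed $t$,

$$\mathbf E\{-Q(w^\circ)\}\ge(ct-Ct^2)k\ge c'k,\qquad\mathbf EQ(w^\circ)^2\le Ck^2.$$

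The Paley–Zygmund inequality and (A15) give constants $c_1,c_2>0$ with

$$\mathbf P\{Q(\hat w)\le-c_1J\}\ge c_2-o(1). \tag{A17}$$

It remains to convert (A17) into a bound on $U(\hat w)$. Let

$$\Gamma(w)=\sum_{j>d_1}\gamma_j^2=\sum_{m,m'}w_mw_{m'}\min(d_m-d_1,d_{m'}-d_1).$$

Group the models $m\ge2$ by the dyadic size of $d_m-d_1$. The proofs of (A10) and Lemma A5 then show that, with probability at least $1-\delta$, $|\sum_mw_mS_m|\le C\sqrt{J\Gamma(w)}$ for all $w$.

With probability at least $1-\delta$, we also have $\sum_{d_1<j\le d_1+l}z_j^2\ge cl$ for all $1\le l\le d-d_1$. For $l$ above a large constant, this follows from Chebyshev's inequality at dyadic points. For smaller $l$, it follows from the asymptotic normality of $z_{d_1+1}$, whose coefficients are $O(\sqrt\pi)$. Summation by parts gives $U(w)\ge c\Gamma(w)$.

On these events, $-Q(\hat w)\le C\sqrt{JU(\hat w)}$. Taking $\delta$ small relative to $c_2$, (A17) shows that $U(\hat w)\ge cJ$ with probability bounded away from zero. The theorem follows from (A16) and $L^*=O_p(J)$. □

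### Appendix C.2. Proof of Proposition 1

(i) We use Theorem 5.39 of Vershynin (2012). It states that an $s\times d$ matrix with independent isotropic sub-Gaussian rows satisfies

$$\sqrt s-C\sqrt d-t\le\inf_{\|x\|=1}\|Wx\|\le\|W\|\le\sqrt s+C\sqrt d+t$$

with probability at least $1-2e^{-ct^2}$, where $W$ denotes the matrix. Apply this to the transformed design. Apply it also to each set $S$ of its rows, with $t^2=C|S|\log(en/|S|)$. By a union bound, with probability tending to one,

$$\sum_{i\in S}u_i^2\le C\,\frac{d+|S|\log(en/|S|)}{n}\,\|u\|^2$$

for all nonempty $S$ and all $u\in V$. Since $x\log(e/x)\le2\sqrt x$ on $(0,1]$, (2) follows.

(ii) Let $\mathbf 1$ be the vector of ones. The sample score vectors are the leading eigenvectors of the Gram matrix of the centered curves. By the Karhunen–Loève expansion, this matrix, restricted to $\mathbf 1^\perp$, has the law of $\sum_j\lambda_jx_jx_j^T$. Here the $\lambda_j>0$ are the covariance eigenvalues and the $x_j$ are independent standard Gaussian vectors in $\mathbf 1^\perp$.

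The sum of the first $n-1$ terms has a density, so the eigenvalues are almost surely simple and positive. The law is also invariant under the orthogonal group of $\mathbf 1^\perp$. Hence the leading $p_M$ eigenvectors span a uniformly distributed subspace of $\mathbf 1^\perp$. So $V$ has the law of the span of $\mathbf 1$ and $p_M$ independent standard Gaussian vectors, and (i) applies. □
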